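\documentclass[10pt,oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal integrability under the Lyapunov condition]{Exact Tail Bound and Optimal Integrability of the Distance Function under the Lyapunov Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a symmetric diffusion operator with invariant probability $\mu$, the Lyapunov condition $\LL W\le(-cd^2(x,x_0)+b)W$ is known to give $\mu e^{\delta d^2(x,x_0)}<\infty$ for $\delta<\sqrt c$. On every complete connected noncompact Riemannian manifold, we find the best tail bound implied by this condition at each radius. We also characterize the nonnegative continuous functions of the distance that it makes integrable, and obtain the exact asymptotics of the best bound for $\mu e^{\delta d^2(x,x_0)}$ as $\delta\uparrow\sqrt c$. The proofs rest on a duality between Lyapunov conditions and a first-order differential inequality. For symmetric jump processes with an intrinsic distance, the integrated form of the Lyapunov condition gives the full range $\delta<\sqrt c$ with no bound on the size of jumps.
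\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

The purpose of this note is to determine exactly how much integrability a Lyapunov condition imposes on the invariant measure. Throughout, $E$ is a complete connected noncompact Riemannian manifold without boundary, with distance $d$ and volume $\dd x$. We fix $x_0\in E$ and write $d_0=d(\cdot,x_0)$ and $B_R=\{d_0\le R\}$. To a probability measure $\mu=e^{-V}\dd x$ with $V\in C^2(E)$ we attach the $\mu$-symmetric operator $\LL=\Delta-\nabla V\cdot\nabla$.

The Lyapunov condition with rate $q\in C(E)$ asks for a function $W\ge1$ with $\LL W\le-qW$. As in \cite{CGW,Liu}, we use its weak form, which corresponds to $U=\log W$ up to a constant: there is a locally Lipschitz $U>0$ such that
\begin{equation}\label{Lya}
\LL U+|\nabla U|^2\le-q
\end{equation}
in the sense of distributions. Let $\M(q)$ be the set of all probability measures $\mu$ as above for which such a $U$ exists. The principal case is
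\begin{equation}\label{quad}
q=c\,d_0^2-b,\qquad b,c>0.
\end{equation}

Let us recall what is known. Bakry-Barthe-Cattiaux-Guillin \cite{BBCG} obtained the Poincar\'e inequality from a Lyapunov condition by an integration by parts. Under (\ref{quad}), Cattiaux-Guillin-Wu \cite{CGW} proved Talagrand's inequality, showing along the way that $\mu e^{\delta d_0^2}<\infty$ for some $\delta>0$. Liu \cite[Proposition 1.1]{Liu} found an elementary proof which covers all $\delta<\sqrt c$, and noted that the Gaussian measure excludes $\delta=\sqrt c$. Cattiaux-Guillin \cite[Section 7]{CG} extended his argument and gave sufficient conditions for exponential integrability under other rates. Related concentration bounds are due to Guillin-Joulin \cite{GJ}.

Finer information comes from the decay estimates of Agmon \cite{Agmon}, in the sharp form given by Li-Wang \cite[Theorem 2.1]{LW}. Their argument, applied to the constant function on the weighted manifold outside a ball, bounds the mass of shells of unit width in the metric $q\,\dd s^2$. In the case (\ref{quad}) this yields
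\begin{equation}\label{LW}
\mu(d_0\ge r)=O\big(r^{b/\sqrt c-2}e^{-\sqrt c\,r^2}\big).
\end{equation}

We solve the extremal problems behind these estimates.

\begin{proposition}\label{main}
Let $q$ be given by (\ref{quad}), put $n=b/\sqrt c$, and let $G$ be the unique $C^1$ solution on $[0,\infty)$ of
\[ G'=\sqrt{1+(cr^2-b)G^2},\qquad G(0)=b^{-1/2}. \]
\begin{enumerate}
\item For every $r\ge\sqrt{b/c}$,
\[ \sup_{\mu\in\M(q)}\mu(d_0\ge r)=\frac1{G'(r)^2}. \]
Moreover $G'(r)^{-2}\sim Kr^{n-2}e^{-\sqrt c\,r^2}$ as $r\to\infty$, with $K=K(b,c)\in(0,\infty)$.
\item Let $\phi\ge0$ be continuous on $[0,\infty)$. Then $\mu\phi(d_0)<\infty$ for every $\mu\in\M(q)$ if and only if
\[ \int_1^\infty\phi(r)r^{n-1}e^{-\sqrt c\,r^2}\dd r<\infty\quad\text{and}\quad\sup_{r\ge1}\,\phi(r)r^{n-2}e^{-\sqrt c\,r^2}<\infty. \]
\item As $\delta\uparrow\sqrt c$, with $\Gamma$ denoting Euler's function,
\[ \sup_{\mu\in\M(q)}\mu e^{\delta d_0^2}\sim\frac{K\sqrt c}{2}\,\Gamma\Big(\frac n2\Big)(\sqrt c-\delta)^{-n/2}. \]
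\end{enumerate}
\end{proposition}

\begin{remark}
The answers do not depend on $E$. Since $G'(\sqrt{b/c})=1$, the supremum in (1) equals $1$ for smaller $r$. At the critical exponent, (2) shows that
\[ \int\frac{e^{\sqrt c\,d_0^2}}{(1+d_0)^{n}\log^{\alpha}(2+d_0)}\,\dd\mu<\infty\quad\text{for all }\mu\in\M(q) \]
if and only if $\alpha>1$. The number $n$ acts as a dimension: the standard Gaussian measure on $\mathbb R^m$, with $W=e^{|x|^2/4}$, has $c=\frac14$, $b=\frac m2$ and $n=m$.
\end{remark}

\begin{remark}
The order of the upper bound in (1), and hence the sufficiency in (2) for monotone $\phi$, can already be read from (\ref{LW}). What we add is the exact value at every radius, the criterion for arbitrary continuous $\phi\ge 0$ together with its necessity for all $b$, $c$ and $E$, and the asymptotics (3).
\end{remark}

The first two assertions extend to all monotone radial rates, for example to $c\,d_0^p-b$ with any $p>0$. Let $Q$ be continuous and nondecreasing on $[0,\infty)$, with $Q(0)<0<\sup Q$. Put
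\begin{equation}\label{rho}
r_0=\max\{r:Q(r)\le0\},\qquad\rho(r)=\int_0^r\sqrt{Q_+(t)}\,\dd t.
\end{equation}
By Lemma \ref{ode} below, there is a unique $C^1$ solution on $[0,\infty)$ of
\begin{equation}\label{G}
G'=\sqrt{1+QG^2},\qquad G(0)=|Q(0)|^{-1/2}.
\end{equation}
For $R>r_0$ and a continuous $\phi\ge0$, set
\[ I_R(\phi)=\int_R^\infty\phi\,Q^{-1/2}e^{-2\rho}\,\dd r,\qquad S_R(\phi)=\sup_{[R,\infty)}\phi\,Q^{-1}e^{-2\rho}. \]

\begin{proposition}\label{radial}
Let $q=Q(d_0)$ with $Q$ as above.
\begin{enumerate}
\item For every $r\ge r_0$,
\[ \sup_{\mu\in\M(q)}\mu(d_0\ge r)=\frac1{G'(r)^2}\le\min\Big\{\frac1{\cosh^2\rho(r)},\ \frac{|Q(0)|}{|Q(0)|+Q(r)e^{2\rho(r)}}\Big\}. \]
\item Let $\phi\ge0$ be continuous and $R>r_0$. Then $\mu\phi(d_0)<\infty$ for every $\mu\in\M(q)$ if and only if $I_R(\phi)$ and $S_R(\phi)$ are both finite.
\end{enumerate}
\end{proposition}

A bound of hyperbolic cosine type under a spectral gap was obtained by Friedman-Tillich \cite{FT}. To compare (2) with \cite{LW}, regard $f=\phi\,Q^{-1}e^{-2\rho}$ as a function of $\rho\ge1$. The shell estimate requires $\sum_k\sup_{[k,k+1]}f<\infty$, whereas the exact condition is the strictly weaker $f\in L^1\cap L^\infty$.

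Both propositions come from a duality which needs no radial structure. Assume only that
\begin{equation}\label{Hq}
q\in C(E),\qquad q(x_0)<0,\qquad\{q\le0\}\text{ is compact}.
\end{equation}
For $F\ge0$, let $\Lambda(F)$ be the infimum of all $\lambda\in\mathbb R$ for which some locally Lipschitz $h\ge0$ satisfies
\begin{equation}\label{HJ}
|\nabla h|^2\le qh^2+\lambda-F\quad\text{a.e. on }E,
\end{equation}
with $\inf\emptyset=\infty$.

\begin{proposition}\label{dual}
Assume (\ref{Hq}) and let $F\ge0$ be continuous on $E$. Then $\M(q)\neq\emptyset$ and
\[ \sup_{\mu\in\M(q)}\mu F=\Lambda(F). \]
If $\Lambda(F)=\infty$, there is a single $\mu\in\M(q)$ with $\mu F=\infty$. These statements remain true if $V$ is required to be $C^\infty$.
\end{proposition}

\begin{remark}
Thus (\ref{Lya}) forces $F$ to be integrable exactly when (\ref{HJ}) is solvable for some $\lambda$. In the present setting, this gives a necessary and sufficient condition for the question studied in \cite[Section 7]{CG}. The inequality $\mu F\le\Lambda(F)$ is a form of Agmon's method, and the point is that this method loses nothing. Our separation argument is of the kind used in mass optimization \cite{BB} and in eigenvalue optimization on graphs \cite{GHW}. The definition of $\Lambda$ resembles the min-max formula for Ma\~n\'e's critical value \cite{CIPP}.
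\end{remark}

Finally we turn to jump processes. Let $(X,\mu)$ be a probability space and $J(x,\dd y)$ a kernel such that $\mu(\dd x)J(x,\dd y)$ is symmetric and $\sigma$-finite. Put
\[ \Gamma_J(f)(x)=\frac12\int(f(y)-f(x))^2J(x,\dd y). \]
Let $D:X\to[0,\infty)$ be measurable with $\Gamma_J(D)\le1$; it plays the role of the intrinsic distance to a point. We take the Lyapunov condition in its integrated form: for every compactly supported Lipschitz function $g$ on $[0,\infty)$,
\begin{equation}\label{jump}
\int(cD^2-b)g(D)^2\dd\mu\le\int\Gamma_J(g(D))\,\dd\mu.
\end{equation}
This is the inequality derived from the pointwise condition in Step 1 of the proof of \cite[Proposition 1.6]{Liu}. That proposition also assumes that the jumps of $D^2$ are bounded, and its range of $\delta$ depends on the bound. Neither restriction is needed. For related Agmon estimates on graphs, see Keller-Pogorzelski \cite{KP}.

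\begin{proposition}\label{jumpprop}
Assume $\Gamma_J(D)\le1$ and (\ref{jump}) with $b,c>0$, and put $n=b/\sqrt c$. Then $\mu(D\ge r)\le C(b,c)\,r^{n-2}e^{-\sqrt c\,r^2}$ for $r\ge1$, and
\[ \mu e^{\delta D^2}\le\Big(\frac{\sqrt c+\delta}{\sqrt c-\delta}\Big)^{n/2},\qquad0\le\delta<\sqrt c. \]
\end{proposition}

\begin{remark}
This does not conflict with the last example of \cite[Remark 1.7]{Liu}, a birth-death chain with rates $b_i=(i+1)^{1/2}$ and $d_i=ib_i$. The distance $D(i)=\sum_{k<i}b_k^{-1/2}$ used there has $\Gamma_J(D)(i)=\frac12(1+d_i/b_{i-1})$, which is unbounded.
\end{remark}

We establish the duality in Section 2, apply it to radial rates in Section 3, and treat jumps in Section 4.

\section{Proof of Proposition \ref{dual}}

In this section (\ref{Hq}) holds and $F\ge0$ is continuous. We first rewrite (\ref{Lya}) as a constraint which is linear in $\mu$. The equivalence is classical, and its direct half is the computation of \cite{BBCG,CGW}.

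\begin{lemma}\label{form}
A probability measure $\mu=e^{-V}\dd x$ with $V\in C^2(E)$ belongs to $\M(q)$ if and only if
\begin{equation}\label{Hardy}
\int qh^2\dd\mu\le\int|\nabla h|^2\dd\mu
\end{equation}
for all $h\in C_{\mathrm c}^\infty(E)$. In this case $q\in L^1(\mu)$, and (\ref{Hardy}) holds for every bounded locally Lipschitz $h$.
\end{lemma}

\begin{proof}
Testing (\ref{Lya}) against $h^2$ gives
\[ \int qh^2\dd\mu\le\int\big(2h\nabla h\cdot\nabla U-h^2|\nabla U|^2\big)\dd\mu\le\int|\nabla h|^2\dd\mu. \]
By mollification, (\ref{Hardy}) extends to compactly supported Lipschitz functions. Let $\chi_R=(1-d_0/R)_+$. For bounded locally Lipschitz $h$ we have
\[ \|\nabla(\chi_Rh)\|_{L^2(\mu)}\le\|\nabla h\|_{L^2(\mu)}+\|h\|_\infty/R. \]
Since $q$ is bounded below, Fatou's lemma gives (\ref{Hardy}) for $h$. The choice $h=1$ shows that $q\in L^1(\mu)$.

For the converse we use the Allegretto-Piepenbrink theorem (see \cite{FS} and \cite[Lemma 3.10]{PRS}): if $p$ is continuous on the noncompact connected manifold $E$ and $\int pu^2\dd x\le\int|\nabla u|^2\dd x$ for all $u\in C_{\mathrm c}^\infty(E)$, then $\Delta w+pw=0$ has a positive weak solution $w\in C^1(E)$. Taking $h=e^{V/2}u$ in (\ref{Hardy}) shows that it applies to $p=q-\frac14|\nabla V|^2+\frac12\Delta V$. Then $W=e^{V/2}w$ is a positive weak solution of $\LL W=-qW$.

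It remains to bound $W$ from below. Let $w_0=\min_{\{q\le0\}}W>0$ and $v=(w_0-W)_+$. Since $q>0$ on $\{v>0\}$, testing the equation against $\chi_R^2v$ gives $\int\nabla v\cdot\nabla(\chi_R^2v)\,\dd\mu\le0$. Hence
\[ \int\chi_R^2|\nabla v|^2\dd\mu\le4\int v^2|\nabla\chi_R|^2\dd\mu\le4w_0^2/R^2. \]
So $v$ is constant, and $v(x_0)=0$. Thus $U=1+\log(W/w_0)$ is positive and satisfies (\ref{Lya}).
\end{proof}

We will use the following standard fact. If $h$ is locally Lipschitz and $\Phi$ is continuous, then $|\nabla h|^2\le\Phi$ a.e. if and only if $\Phi\ge0$ and
\begin{equation}\label{curve}
|h(\gamma(\ell))-h(\gamma(0))|\le\int_0^\ell\sqrt{\Phi(\gamma(s))}\,\dd s
\end{equation}
for every unit speed geodesic $\gamma:[0,\ell]\to E$.

The measures produced by separation may be singular, so we leave a margin for smoothing them. Put $\eta_*=\frac12\min\{1,-q(x_0)\}$. For a continuous $\eta:E\to[0,1)$, let
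\[ H_\eta[h]=(1-\eta)|\nabla h|^2-(q+\eta)h^2. \]
Define $\Lambda_\eta(F)$ in the same way as $\Lambda(F)$, with (\ref{HJ}) replaced by $H_\eta[h]+F\le\lambda$ a.e. Thus $\Lambda_0=\Lambda$. Let $\N_\eta$ be the set of compactly supported Borel probability measures $\nu$ such that $\nu H_\eta[h]\ge0$ for every positive $h\in C^1(E)$. Note that $\N_{\eta'}\subset\N_\eta$ when $\eta\le\eta'$.

\begin{lemma}\label{sep}
Let $0\le\eta\le\eta_*$ be continuous and let $\lambda<\Lambda_\eta(F)$ be real. Then there exist a constant $t\in(0,\eta_*/2)$ and $\nu\in\N_{\eta+t}$ with $\nu F\ge\lambda$.
\end{lemma}

\begin{proof}
{\bf Step 1}. We claim that for some integer $j>2/\eta_*$,
\begin{equation}\label{claim}
\max_{B_j}\big(H_{\eta+1/j}[h]+F\big)\ge\lambda\quad\text{for all positive }h\in C^1(E).
\end{equation}
Otherwise, for each such $j$ there is a positive $h_j\in C^1(E)$ with
\[ |\nabla h_j|^2\le\Phi_j:=\frac{(q+\eta+1/j)h_j^2+\lambda-F}{1-\eta-1/j}\quad\text{on }B_j. \]
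Since $\eta+1/j\le\frac34\min\{1,-q(x_0)\}$, it follows that
\[ h_j(x_0)^2\le\frac{4|\lambda|}{|q(x_0)|},\qquad|\nabla h_j|^2\le4(|q|+1)h_j^2+4|\lambda|\quad\text{on }B_j. \]
By Gronwall's lemma along minimal geodesics from $x_0$, the functions $h_j$ and $|\nabla h_j|$ are bounded on each ball, uniformly for large $j$. Along a subsequence, $h_j$ converges locally uniformly to a locally Lipschitz $h\ge0$, and then $\Phi_j$ converges locally uniformly too. Passing to the limit in (\ref{curve}) gives $H_\eta[h]+F\le\lambda$ a.e. This contradicts $\lambda<\Lambda_\eta(F)$.

{\bf Step 2}. Fix $j$ as in (\ref{claim}), and write $t=1/j$ and $H=H_{\eta+t}$. Let $\mathcal C$ be the set of $g\in C(B_j)$ such that $g\ge H[h]$ on $B_j$ for some positive $h\in C^1(E)$. We have $H[sh]=s^2H[h]$, and the Cauchy-Schwarz inequality gives
\[ H\Big[\sqrt{h_1^2+h_2^2}\Big]\le H[h_1]+H[h_2]. \]
Hence $\mathcal C$ is convex. By (\ref{claim}), $F+\mathcal C$ is disjoint from the open convex set $\mathcal O=\{f\in C(B_j):\max f<\lambda\}$.

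The Hahn-Banach theorem provides a nonzero signed measure $\nu$ on $B_j$ with $\nu f\le\nu(F+g)$ for all $f\in\mathcal O$ and $g\in\mathcal C$. As $\nu$ is bounded above on $\mathcal O$, it is nonnegative, and we normalize it to be a probability. Then
\[ \lambda\le\nu F+s^2\,\nu H[h] \]
for all $s>0$ and all positive $h\in C^1(E)$. Letting $s\to0$ and $s\to\infty$ gives the two conclusions.
\end{proof}

\begin{lemma}\label{smooth}
Let $0<\eta\le\eta_*$ be continuous, let $\nu$ be a countable convex combination of elements of $\N_\eta$, and let $\tau\in(0,1)$. Then there is $\mu\in\M(q)$ with $V\in C^\infty(E)$ and $\mu F\ge(1-\tau)\nu F-\tau$.
\end{lemma}

\begin{proof}
{\bf Step 1}. We first enlarge the support. Given $z\in E$, take a unit speed geodesic $\gamma:[0,\ell]\to E$ from $x_0$ to $z$. For $M>0$ and $g\in C^1[0,\ell]$, integration by parts gives $M\int_0^\ell g^2e^{-Ms}\dd s\le g(0)^2+2\int_0^\ell gg'e^{-Ms}\dd s$. Therefore
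\[ \int_0^\ell g^2e^{-Ms}\dd s\le\frac2Mg(0)^2+\frac4{M^2}\int_0^\ell g'^2e^{-Ms}\dd s. \]
Let $\sigma_z$ be the sum of the Dirac mass at $x_0$ and the image of $e^{-Ms}\dd s$ under $\gamma$. With $g=h\circ\gamma$,
\[ \sigma_zH_\eta[h]\ge\eta_*g(0)^2+\frac12\int_0^\ell g'^2e^{-Ms}\dd s-\max_\gamma|q+\eta|\int_0^\ell g^2e^{-Ms}\dd s. \]
For large $M$ this is nonnegative for all $h\in C^1(E)$. After normalization, $\sigma_z$ belongs to $\N_\eta$ and has $z$ in its support. For a dense sequence $(z_i)_{i\ge1}$, the measure
\[ \tilde\nu=(1-\tau)\nu+\tau\sum_{i\ge1}2^{-i}\sigma_{z_i} \]
has full support and is again a countable convex combination of elements of $\N_\eta$.

{\bf Step 2}. We use the Riemannian convolution of Greene-Wu \cite{GW}, with a variable radius. Let $m=\dim E$, and let $\kappa$ be a smooth radial probability density on $\mathbb R^m$, supported in the unit ball, with $\kappa(0)>0$. Let $\varepsilon$ be a smooth positive function on $E$, smaller than $1$ and than half the injectivity radius. Define
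\[ Pf(x)=\int_{T_xE}f\big(\exp_x(\varepsilon(x)v)\big)\kappa(v)\,\dd v. \]
This Markov kernel has a density $k(x,y)$ with respect to $\dd y$. The density is smooth on $E\times E$, positive on the diagonal, and zero when $d(x,y)>\varepsilon(x)$.

In a local orthonormal frame $(e_i)$, the map $\Psi(x,w)=\exp_x(\sum w_ie_i(x))$ is smooth and $\Psi(x,0)=x$. So for $|v|\le1$, the differential of $x\mapsto\Psi(x,\varepsilon(x)v)$ has norm at most $1+\theta(x)$, where
\[ \theta=C(x)(\varepsilon+|\nabla\varepsilon|) \]
and $C$ is locally bounded and independent of $\varepsilon$. As $\kappa$ is radial, $P$ can be computed in any such frame. Consequently $|\nabla Pf|\le(1+\theta)P|\nabla f|$ for $f\in C^1(E)$.

We choose $\varepsilon$ so that $(1-\eta)(1+\theta)^2\le1$ and
\begin{equation}\label{osc}
q(y)\le q(x)+\eta(x),\quad F(y)\ge F(x)-\tau\qquad\text{whenever }d(x,y)\le\varepsilon(x).
\end{equation}
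All the requirements on $\varepsilon$ hold once $\varepsilon+|\nabla\varepsilon|$ lies below a certain function which is bounded away from zero on compact sets. It therefore suffices to take $\varepsilon=\sum a_i\psi_i$, where $(\psi_i)$ is a locally finite smooth partition of unity with compact supports and the $a_i>0$ are small enough.

{\bf Step 3}. Let $h\in C_{\mathrm c}^\infty(E)$, $s>0$ and $u=\sqrt{P(h^2)+s}$. By the Cauchy-Schwarz inequality, $|\nabla u|^2\le(1+\theta)^2P(|\nabla h|^2)$. Together with (\ref{osc}), this gives
\[ H_\eta[u]\le P\big(|\nabla h|^2-qh^2\big)-s(q+\eta). \]
Integrate against any $\sigma\in\N_\eta$ and let $s\to0$. We find that $\sigma P$ satisfies (\ref{Hardy}). Since $|\nabla h|^2-qh^2$ is bounded, the same is true of $\mu=\tilde\nu P$.

The density $\int k(x,\cdot)\,\tilde\nu(\dd x)$ of $\mu$ is smooth, and it is positive because $\tilde\nu$ has full support. Lemma \ref{form} shows that $\mu\in\M(q)$. Finally, (\ref{osc}) gives $\mu F\ge\tilde\nu F-\tau\ge(1-\tau)\nu F-\tau$.
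\end{proof}

We can now prove Proposition \ref{dual}.

\begin{proof}
{\bf Step 1}. Let $\mu\in\M(q)$ and let $(h,\lambda)$ satisfy (\ref{HJ}). Take $N>\max_{\{q\le0\}}h$ and put $h_N=\min\{h,N\}$. On $\{h\ge N\}$ we have $q>0$ and $\nabla h_N=0$ a.e. Hence
\[ F\mathbf 1_{\{h<N\}}+|\nabla h_N|^2\le\lambda\mathbf 1_{\{h<N\}}+qh_N^2\quad\text{a.e.} \]
The right side is integrable, and Lemma \ref{form} yields $\int_{\{h<N\}}F\dd\mu\le\lambda\mu(h<N)$. Letting $N\to\infty$ gives $\mu F\le\lambda$, and so $\mu F\le\Lambda(F)$. This step is valid for every Borel $F\ge0$.

{\bf Step 2}. Since $q(x_0)<0$, we have $\Lambda(F)\ge0$. Let $\lambda<\Lambda(F)$. Lemma \ref{sep} with $\eta=0$ gives $\nu\in\N_t$ with $\nu F\ge\lambda$. Lemma \ref{smooth} with $\eta=t$ then gives $\mu\in\M(q)$, with smooth $V$, such that $\mu F\ge(1-\tau)\lambda-\tau$. Letting $\tau\downarrow0$ and $\lambda\uparrow\Lambda(F)$ proves the formula.

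{\bf Step 3}. Suppose that $\Lambda(F)=\infty$. If $\eta$ has compact support, then $H_0[h]-H_\eta[h]=\eta(|\nabla h|^2+h^2)$ is essentially bounded for each locally Lipschitz $h$. Thus $\Lambda_\eta(F)=\infty$ for all such $\eta$.

Let $\chi_i=(1-d_0/i)_+$ and $t_0=\eta_*$. Given $t_0,\dots,t_{i-1}>0$, put
\[ a_i=2^{-i}\min\{t_0,\dots,t_{i-1}\},\qquad\eta_i=\sum_{l=1}^ia_l\chi_l. \]
By Lemma \ref{sep}, choose $t_i>0$ and $\nu_i\in\N_{\eta_i+t_i}$ with $\nu_iF\ge2^i$. The uniform limit $\eta=\lim\eta_i$ satisfies $0<\eta\le\eta_*$, and $\eta\le\eta_i+t_i$ for every $i$. So all the $\nu_i$ belong to $\N_\eta$. Lemma \ref{smooth}, applied to $\nu=\sum2^{-i}\nu_i$, gives $\mu\in\M(q)$ with smooth $V$ and $\mu F=\infty$.
\end{proof}

\section{Proof of Propositions \ref{main} and \ref{radial}}

Let $q=Q(d_0)$ be as in Proposition \ref{radial}, so that (\ref{Hq}) holds. We begin with the equation for $G$.

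\begin{lemma}\label{ode}
Problem (\ref{G}) has a unique $C^1$ solution on $[0,\infty)$. Every locally Lipschitz $g\ge0$ on $[0,\infty)$ with $g'^2\le1+Qg^2$ a.e. satisfies $g\le G$. Moreover $Ge^{-\rho}$ is nondecreasing and tends to a finite limit $A>0$, so that
\begin{equation}\label{asy}
G'(r)^2\sim A^2Q(r)e^{2\rho(r)}\qquad(r\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
The right side of $G'=\sqrt{(1+QG^2)_+}$ is continuous and grows at most linearly in $G$. By Peano's theorem there is a global solution with the prescribed initial value. Suppose that $1+QG^2<0$ at some $r$, and let $s<r$ be the last earlier point where $1+QG^2\ge0$. Then $G$ is constant on $[s,r]$, which contradicts $Q(r)\ge Q(s)$. Hence $G$ solves (\ref{G}).

For $g$ as in the statement, continuity gives $1+Q(0)g(0)^2\ge0$, that is, $g(0)\le G(0)$. Almost everywhere on $\{g>G\}$,
\[ (g-G)'\le\sqrt{1+Qg^2}-\sqrt{1+QG^2}\le\sqrt{Q_+}\,(g-G). \]
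Gronwall's lemma yields $g\le G$, which also proves uniqueness.

On $[0,r_0]$ we have $\rho=0$ and $G'\ge0$. On $[r_0,\infty)$,
\[ 0\le(\log G-\rho)'=\sqrt{Q+G^{-2}}-\sqrt Q\le G^{-1}. \]
Thus $G\ge G(0)e^\rho$. Since $\rho$ grows at least linearly, $G^{-1}$ is integrable, and $A$ is finite.
\end{proof}

\begin{lemma}\label{two}
Let $\phi\ge0$ be continuous, $R>r_0$ and $\epsilon>0$. Then
\begin{align}
\Lambda(\phi(d_0))&\ge\max\Big\{\sup_{[r_0,\infty)}\frac{\phi}{G'^2},\ \frac{I_R(\phi)}{A^2+I_R(1)}\Big\},\label{low}\\
\Lambda(\phi(d_0))&\le\max_{[0,R]}\phi+\frac{e^{2\rho(R)}}{G(R)^2}\Big[(1+\epsilon)I_R(\phi)+\frac{(1+\epsilon)^2}{4\epsilon}S_R(\phi)\Big].\label{up}
\end{align}
\end{lemma}

\begin{proof}
Note first that $I_R(1)\le e^{-2\rho(R)}/(2Q(R))<\infty$.

Let $(h,\lambda)$ satisfy (\ref{HJ}) with $F=\phi(d_0)$ and $\lambda>0$. Since $E$ is complete and noncompact, there is a geodesic ray $\gamma$ with $d_0(\gamma(r))=r$ for all $r\ge0$. By (\ref{curve}), $g=\lambda^{-1/2}h\circ\gamma$ satisfies
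\[ g'^2\le1+Qg^2-\phi/\lambda\quad\text{a.e.}, \]
and the right side is nonnegative everywhere. Lemma \ref{ode} gives $g\le G$. Hence $\phi\le\lambda(1+QG^2)=\lambda G'^2$ on $[r_0,\infty)$.

On $[R,\infty)$, the inequality $2gg'\le Q^{-1/2}g'^2+Q^{1/2}g^2$ gives
\[ (g^2e^{-2\rho})'\le Q^{-1/2}e^{-2\rho}(g'^2-Qg^2)\le Q^{-1/2}e^{-2\rho}(1-\phi/\lambda). \]
We integrate and use $g(R)e^{-\rho(R)}\le A$ to obtain $I_R(\phi)\le\lambda(A^2+I_R(1))$. This proves (\ref{low}).

For (\ref{up}) we may assume that $I_R(\phi)$ and $S_R(\phi)$ are finite. Take $\sigma>\frac{(1+\epsilon)^2}{4\epsilon}S_R(\phi)$, and for $r\ge R$ put
\[ \omega(r)=\sigma+(1+\epsilon)I_r(\phi),\qquad u(r)=e^{\rho(r)}\sqrt{\omega(r)}. \]
Then
\[ Qu^2-u'^2=-e^{2\rho}\Big(\sqrt Q\,\omega'+\frac{\omega'^2}{4\omega}\Big)=\phi\Big(1+\epsilon-\frac{(1+\epsilon)^2\phi\,Q^{-1}e^{-2\rho}}{4\omega}\Big)\ge\phi. \]
On $[0,R]$ put $u=\sqrt{\lambda_0}\,G$, where $\lambda_0=e^{2\rho(R)}\omega(R)/G(R)^2$. This makes $u$ continuous, and $u'^2=Qu^2+\lambda_0$ on $[0,R)$. So $h=u(d_0)$ satisfies (\ref{HJ}) with $\lambda=\lambda_0+\max_{[0,R]}\phi$. Taking the infimum over $\sigma$ gives (\ref{up}).
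\end{proof}

Next we prove Proposition \ref{radial}.

\begin{proof}
Fix $r\ge r_0$. As $Q$ is nondecreasing, $h=G(\min\{d_0,r\})$ satisfies (\ref{HJ}) with $\lambda=1$ and $F=G'(r)^2\mathbf 1_{\{d_0\ge r\}}$. By Step 1 in the proof of Proposition \ref{dual}, $\mu(d_0\ge r)\le G'(r)^{-2}$ for every $\mu\in\M(q)$.

Conversely, let $r'>r$, and take a continuous $\phi$ with $0\le\phi\le\mathbf 1_{[r,\infty)}$ and $\phi(r')=1$. Proposition \ref{dual} and (\ref{low}) give
\[ \sup_{\mu\in\M(q)}\mu(d_0\ge r)\ge\Lambda(\phi(d_0))\ge G'(r')^{-2}. \]
Letting $r'\downarrow r$ proves the equality in (1).

From $G\ge G(0)e^\rho$ we get $G'(r)^2\ge1+Q(r)e^{2\rho(r)}/|Q(0)|$. For the other explicit bound, put $\vartheta(t)=\operatorname{arsinh}(\sqrt{Q(r)}\,G(t))$ for $r_0\le t\le r$. This function is nonnegative and nondecreasing, and
\[ \vartheta'(t)^2=\frac{Q(r)\,(1+Q(t)G(t)^2)}{1+Q(r)G(t)^2}\ge Q(t). \]
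Hence $G'(r)=\cosh\vartheta(r)\ge\cosh\rho(r)$.

By Proposition \ref{dual}, $\phi(d_0)$ is integrable for every $\mu\in\M(q)$ if and only if $\Lambda(\phi(d_0))<\infty$. By Lemma \ref{two} and (\ref{asy}), this is equivalent to $I_R(\phi)+S_R(\phi)<\infty$, which proves (2).
\end{proof}

Proposition \ref{main} follows by specializing to $Q(r)=cr^2-b$.

\begin{proof}
Here $r_0=\sqrt{b/c}$, and as $r\to\infty$,
\[ 2\rho(r)=r\sqrt{cr^2-b}-n\operatorname{arcosh}\frac r{r_0}=\sqrt c\,r^2-\frac n2-n\log\frac{2r}{r_0}+o(1). \]
With $K=\frac1{cA^2}\big(\frac{4ec}b\big)^{n/2}$, this gives
\begin{equation}\label{weights}
Q^{-1}e^{-2\rho}\sim A^2Kr^{n-2}e^{-\sqrt c\,r^2},\qquad Q^{-1/2}e^{-2\rho}\sim A^2K\sqrt c\,r^{n-1}e^{-\sqrt c\,r^2}.
\end{equation}
Assertions (1) and (2) now follow from Proposition \ref{radial} and (\ref{asy}).

For (3), let $\phi(r)=e^{\delta r^2}$ and $\beta=\sqrt c-\delta$. For fixed $R>r_0$, (\ref{weights}) shows that, as $\beta\downarrow0$,
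\[ \beta^{n/2}I_R(\phi)\to A^2K_1,\qquad\text{where }K_1=\frac{K\sqrt c}2\,\Gamma\Big(\frac n2\Big). \]
At the same time $S_R(\phi)=O(1+\beta^{1-n/2})=o(\beta^{-n/2})$, and $\max_{[0,R]}\phi$ stays bounded. By Lemma \ref{two}, the lower and upper limits of $\beta^{n/2}\Lambda(e^{\delta d_0^2})$ both lie between
\[ \frac{A^2K_1}{A^2+I_R(1)}\qquad\text{and}\qquad\frac{(1+\epsilon)A^2K_1}{G(R)^2e^{-2\rho(R)}}. \]
These tend to $K_1$ as $R\to\infty$ and $\epsilon\to0$. Proposition \ref{dual} completes the proof.
\end{proof}

\section{Proof of Proposition \ref{jumpprop}}

Let $Q(r)=cr^2-b$, with $r_0$ and $\rho$ as in (\ref{rho}). Convexity will take the place of the chain rule.

\begin{proof}
{\bf Step 1}. Inequality (\ref{jump}) extends to every bounded Lipschitz $g$. Indeed, the functions $(1-r/N)_+g(r)$, $N\ge1$, are uniformly Lipschitz and converge to $g$. Since $\Gamma_J(D)\le1$, dominated convergence applies to the right side, and Fatou's lemma applies to the left.

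Suppose that such a $g$ and a Borel function $a\ge0$ satisfy
\begin{equation}\label{pair}
(g(t)-g(s))^2\le\tfrac12(t-s)^2(a(s)+a(t)),\qquad0\le s<t.
\end{equation}
The symmetry of $\mu(\dd x)J(x,\dd y)$ gives $\int\Gamma_J(g(D))\dd\mu\le\int a(D)\Gamma_J(D)\dd\mu$. Therefore
\begin{equation}\label{test}
\int Q(D)g(D)^2\dd\mu\le\int a(D)\,\dd\mu.
\end{equation}
Observe also that if $u\in C^1$ and $u'^2$ is convex, then
\begin{equation}\label{HH}
(u(t)-u(s))^2\le(t-s)\int_s^tu'^2\,\dd r\le\tfrac12(t-s)^2\big(u'(s)^2+u'(t)^2\big).
\end{equation}

{\bf Step 2}. Let $u=e^\rho$. Then $u'^2=Q_+e^{2\rho}$ is convex, being a product of nonnegative nondecreasing convex functions. Fix $R>r_0$, put $\ell=2/\sqrt{Q(R)}$, and define
\[ g(r)=u(\min\{r,R\}),\qquad a(r)=\begin{cases}u'(\min\{r,R\})^2,&r<R+\ell,\\[2pt] \frac12u'(R)^2,&r\ge R+\ell.\end{cases} \]
We check (\ref{pair}). It is trivial if $s\ge R$. If $s<R$ and $t<R+\ell$, it follows from (\ref{HH}) on $[s,\min\{t,R\}]$. If $s<R$ and $t\ge R+\ell$, then
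\[ (g(t)-g(s))^2\le u(R)^2=\tfrac12\ell^2a(t)\le\tfrac12(t-s)^2a(t). \]

The function $Qg^2-a$ is at least $-b$ on $[0,r_0]$, nonnegative on $[r_0,R+\ell)$, and at least $\frac12Q(R)e^{2\rho(R)}$ on $[R+\ell,\infty)$. So (\ref{test}) yields
\[ \mu(D\ge R+\ell)\le\frac{2b}{Q(R)}e^{-2\rho(R)}. \]
Every large $r$ is of the form $R+\ell$ with $R$ large, and $(R+\ell)^2-R^2\to4/\sqrt c$ as $R\to\infty$. The tail bound follows from (\ref{weights}).

{\bf Step 3}. We finish with a differential inequality in the style of Herbst's argument. By Step 2, $Z(\delta)=\mu e^{\delta D^2}$ is finite and smooth for $\delta<\sqrt c$. For $0\le\delta<\sqrt c$ and $u(r)=e^{\delta r^2/2}$, the function $u'^2$ is convex. By (\ref{HH}), condition (\ref{pair}) holds for $g=u(\min\{\cdot,R\})$ and $a=u'^2$. Letting $R\to\infty$ in (\ref{test}) gives
\[ cZ'(\delta)-bZ(\delta)\le\delta^2Z'(\delta). \]
Since $Z(0)=1$, we conclude that
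\[ \log Z(\delta)\le\int_0^\delta\frac{b\,\dd t}{c-t^2}=\frac n2\log\frac{\sqrt c+\delta}{\sqrt c-\delta}. \qedhere \]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agmon} S. Agmon. \emph{Lectures on exponential decay of solutions of second-order elliptic equations}. Mathematical Notes 29, Princeton University Press, 1982.

\bibitem{BBCG} D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case, \emph{Electron. Commun. Probab.} 13 (2008), 60--66.

\bibitem{BB} G. Bouchitt\'e and G. Buttazzo. Characterization of optimal shapes and masses through Monge-Kantorovich equation, \emph{J. Eur. Math. Soc.} 3 (2001), 139--168.

\bibitem{CG} P. Cattiaux and A. Guillin. Hitting times, functional inequalities, Lyapunov conditions and uniform ergodicity, \emph{J. Funct. Anal.} 272 (2017), 2361--2391. arXiv:1604.06336.

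\bibitem{CGW} P. Cattiaux, A. Guillin, and L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality, \emph{Probab. Theory Related Fields} 148 (2010), 285--304.

\bibitem{CIPP} G. Contreras, R. Iturriaga, G. P. Paternain, and M. Paternain. Lagrangian graphs, minimizing measures and Ma\~n\'e's critical values, \emph{Geom. Funct. Anal.} 8 (1998), 788--809.

\bibitem{FS} D. Fischer-Colbrie and R. Schoen. The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature, \emph{Comm. Pure Appl. Math.} 33 (1980), 199--211.

\bibitem{FT} J. Friedman and J.-P. Tillich. Laplacian eigenvalues and distances between subsets of a manifold, \emph{J. Differential Geom.} 56 (2000), 285--299.

\bibitem{GHW} F. G\"oring, C. Helmberg, and M. Wappler. The rotational dimension of a graph, \emph{J. Graph Theory} 66 (2011), 283--302.

\bibitem{GW} R. E. Greene and H. Wu. $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions, \emph{Ann. Sci. \'Ecole Norm. Sup.} 12 (1979), 47--84.

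\bibitem{GJ} A. Guillin and A. Joulin. Measure concentration through non-Lipschitz observables and functional inequalities, \emph{Electron. J. Probab.} 18 (2013). arXiv:1202.2341.

\bibitem{KP} M. Keller and F. Pogorzelski. Agmon estimates for Schr\"odinger operators on graphs. arXiv:2104.04737.

\bibitem{LW} P. Li and J. Wang. Weighted Poincar\'e inequality and rigidity of complete manifolds, \emph{Ann. Sci. \'Ecole Norm. Sup.} 39 (2006), 921--982. arXiv:math/0701693.

\bibitem{Liu} Y. Liu. Gaussian integrability of distance function under the Lyapunov condition, \emph{Electron. Commun. Probab.} 20 (2015). arXiv:1409.8496.

\bibitem{PRS} S. Pigola, M. Rigoli, and A. G. Setti. \emph{Vanishing and finiteness results in geometric analysis}. Progress in Mathematics 266, Birkh\"auser, 2008.

\end{thebibliography}

\end{document}
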